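# The Digits of the First Eigenvector of a Random Graph

Claude

*Autonomous unpublished manuscript*

Mathematics Subject Classification: 05C80, 60B20

**Abstract**

Let $v_1$ be the first eigenvector of a graph from $\mathbf G_{n,p}$, with $p$ fixed. We determine the joint law of the first $cn$ binary digits of all its entries, up to $o(1)$ in total variation. To this precision, $v_1$ is proportional to the degree sequence plus an explicit Gaussian noise of constant size. The number of digits is optimal up to the value of $c$.

We then consider a dense planted partition with two equal clusters, where the first eigenvector of the expected adjacency matrix is constant. We show that $v_1$ alone recovers the clusters better than chance, and we find the best possible accuracy. The information appears at digit $\frac32\log_2n$: earlier digits are useless, and later ones, up to digit $cn$, give no improvement.

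## 1 Introduction

The first eigenvector $v_1$ of a random graph is very nearly constant. Mitra [9] proved this entry by entry. For fixed $p$, his theorem places every entry within $O(\sqrt{\log n}/n)$ of $1/\sqrt n$. For the clustering problem in the same paper he used the second eigenvector, as is customary. With two clusters of equal size and density, all expected degrees agree and $v_1$ appears to have nothing to offer.

We ask what is written in the digits of $v_1$ that such bounds leave undetermined, and whether the clusters can be read from them.

Later work has supplied further entrywise bounds [1, 5] and a central limit theorem for the entries [3]. The finest results we know are those of Xie and Zhang [13], who give a second-order expansion of the eigenvector and an Edgeworth expansion for a single entry. All of these have polynomially small errors, so they concern $O(\log n)$ digits. We obtain the joint law of all $n$ entries to exponential precision. It plays the role for $v_1$ that the models of McKay and Wormald [7] play for the degree sequence. Unlike the works above, we treat only fixed edge probabilities.

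The clusters can indeed be read from $v_1$. Scale it as $\mathbf 1+y$ with $y\perp\mathbf 1$, so that $\lambda(1+y_i)=d_i+(Ay)_i$. The term $(Ay)_i$ contains a shift of constant size whose sign depends on the cluster of $i$. The degree $d_i$ fluctuates by order $\sqrt n$ and hides this shift. However, $d_i$ is an integer, and reduction modulo 1 removes it. With edge probabilities $0.9$ and $0.1$, the resulting algorithm labels about 71% of the vertices correctly on average. We prove that no algorithm reading $cn$ digits does better.

Section 2 states the result for random graphs and Section 3 proves it. Section 4 shows that the precision has the right order. Section 5 treats clustering.

## 2 Notation and Result

Graphs have no loops. We write $A$ for the adjacency matrix, $d=A\mathbf 1$ for the degrees, and $v_1$ for the nonnegative unit eigenvector of the largest eigenvalue. Products and powers of vectors are entrywise, and
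$$\langle x\rangle=\frac1n\sum_ix_i,\qquad [x]=\frac1{\sqrt n}\sum_ix_i .$$
The vector $\lfloor x\rfloor_k$ has entries $2^{-k}\lfloor2^kx_i\rfloor$. Let $P$ be the orthogonal projection onto $H=\mathbf 1^\perp$. Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\|t\|_{\mathbb T}$ be the distance from $t$ to $\mathbb Z$.

Positive constants $c,C$ may depend on the edge probabilities and may change from line to line. The notation $\tilde O$ hides a fixed power of $\log n$, and applies entrywise to vectors. "With high probability" means with probability $1-o(1)$.

**Theorem 1.** *Fix $p\in(0,1)$, let $q=1-p$, and let $G\in\mathbf G_{n,p}$. Let $Z_0,\dots,Z_n$ be standard normal variables, independent of each other and of $G$. Define*
$$X^*_i=d_i+\tau_iZ_i+\sqrt{pq}\,Z_0+3p-1,\qquad \tau_i^2=\frac{\langle d^2\rangle-\langle d\rangle^2}{\langle d\rangle^2}\cdot\frac{d_i(n-d_i)}n .$$
*There is $c>0$ such that, for $0\le k\le cn$, the total variation distance between $(d,\lfloor v_1\rfloor_k)$ and $(d,\lfloor X^*/\|X^*\|\rfloor_k)$ tends to $0$.*

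With high probability $\tau_i=q+o(1)$ for all $i$. The theorem reduces questions about $v_1$ to questions about degrees and independent normal variables. Here is an example.

**Corollary 2.** *With high probability the entries of $v_1$ are distinct. More precisely, for $x>0$,*
$$\mathbb P\Big(\min_{i\ne j}|v_1(i)-v_1(j)|>\frac x{n^3}\Big)\to\exp\Big(-\frac x2\sqrt{\frac p{\pi q}}\sum_{m\in\mathbb Z}e^{-4\pi^2q^2m^2}\Big).$$

## 3 Proofs

We work in a model that also covers Section 5. Fix $p_1,p_2\in(0,1)$ and $\sigma\in\{\pm1\}^n$ with $\sum\sigma_i=0$. Edges appear independently, with probability $p_1$ if $\sigma_i=\sigma_j$ and $p_2$ otherwise. When $p_1=p_2$, the vector $\sigma$ plays no role and $n$ may be odd. Put
$$p=\frac{p_1+p_2}2,\quad\gamma=\frac{p_1-p_2}2,\quad w=\frac{p_1(1-p_1)+p_2(1-p_2)}2,\quad\tau_0=\frac wp,\quad\delta=\frac{\sqrt w}p .$$
Let $W=(A-\mathbb EA)/\sqrt w$. For $i\ne j$, write the variance of $W_{ij}$ as $V_{ij}=1+\rho\sigma_i\sigma_j$ and its third cumulant as $\kappa+\kappa'\sigma_i\sigma_j$. Then $|\rho|<1$. We set $V_{ii}=1+\rho$.

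We will perturb $v_1$ by an exponentially small amount and compute its density at the typical points of a reference law. The computed density has total mass $1-o(1)$, so no other points need to be examined.

### 3.1 The reference law

Let $\chi$ be the law on $\mathbb Z$ with $\chi(m)$ proportional to $\exp(-(m-np+p_1)^2/2nw)$. Under the law $\mathbb Q$, the $d_i$ are independent samples of $\chi$, conditioned to have even sum. Independently, $g'$ is a standard Gaussian vector, and $g=Pg'$. Define
$$a=\frac{d-(np-p_1)\mathbf 1}{\sqrt{nw}},\qquad D=\langle d\rangle+p_1+\tau_0,\qquad\tau=\frac{\sqrt w\,\|Pd\|}D .$$
With $M=D\,\mathrm{Id}-\gamma\sigma\sigma^T$ acting on $H$, put
$$y=M^{-1}(Pd+\tau g),\qquad v(y)=\frac{\mathbf 1+y}{\|\mathbf 1+y\|}.$$
Equivalently,
$$Dy=PX,\qquad\text{where }X=d+\tau g'+\Xi\sigma\text{ and }\Xi=\gamma\,\sigma\cdot y.\tag{1}$$
We regard $g$ as a function of $(d,y)$, and write $f_Q$ for the density of $(d,y)$.

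Call $(d,y)$ *typical* if $\|a\|_\infty,\|g\|_\infty\le\log n$, and every monomial of degree at most 20 in $\sigma,a,g$ has empirical mean within $\log n/\sqrt n$ of its expectation for a uniform sign and two standard normals, all independent. When $g'$ is used we also require $|[g']|\le\log n$. Tail bounds and Chebyshev's inequality show that typical pairs have $\mathbb Q$-probability $1-o(1)$.

By the central limit theorem, the following statistics converge under $\mathbb Q$ to independent normal variables.

| Statistic | Limit under $\mathbb Q$ | Modified law |
|---|---|---|
| $U_1=[a]$ | $N(0,1)$ | $N(0,2)$ |
| $U_2=[\sigma a]$ | $N(0,1)$ | $N(0,1+\rho)$ |
| $U_3=[a^3-3a]$ | $N(0,6)$ | $N(\kappa,6)$ |
| $U_4=[\sigma a^2]$ | $N(0,2)$ | $N(0,2)$ |
| $U_5=[a(g^2-1)]$ | $N(0,2)$ | $N(\kappa,2)$ |
| $U_6=[ag]$ | $N(0,1)$ | $N(\delta+\kappa,2)$ |
| $U_7=[\sigma ag]$ | $N(0,1)$ | $N(\rho pU_2/p_2,1+\rho)$ |
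| $U_8=[\sigma g^2]$ | $N(0,2)$ | $N(\rho U_4,2)$ |
| $U_9=[\sigma g]$ | $N(0,1)$ | $N(\rho U_4,1-\rho^2)$ |

Sampling the last column from top to bottom defines a law on $\mathbb R^9$. Let $F$ be its density with respect to the limit under $\mathbb Q$.

**Theorem 3.** *There are $c>0$ and a random vector $Y\in H$, coupled with the graph and defined with high probability, with the following properties.*

1. *The pair $(d,Y)$ has a density $f_Y$ such that $f_Y/f_Q-F(U)\to0$ in $\mathbb Q$-probability, and $f_Y/f_Q$ is uniformly integrable under $\mathbb Q$.*
2. *Events of $\mathbb Q$-probability $o(1)$ have probability $o(1)$ for $(d,Y)$.*
3. *For $0\le k\le cn$, with high probability $\|v_1-v(Y)\|\le e^{-cn}$ and $\lfloor v_1\rfloor_k=\lfloor v(Y)\rfloor_k$.*

We begin with two lemmas about $\mathbb Q$. Put $\Xi_0=(\gamma/p_2)\langle\sigma d\rangle$ and $z=\sqrt n\,y/\|y\|$.

**Lemma 4.** *For typical pairs, $\tau-\tau_0$, $\langle dy\rangle-\tau_0$ and $\Xi-\Xi_0$ are $\tilde O(n^{-1/2})$, and $\sqrt w\|y\|=\tau(1+\tilde O(1/n))$. Moreover,*
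$$z=a+n^{-1/2}(\delta g+e_1\mathbf 1+e_2a+e_3\sigma)+\tilde O(1/n),\tag{2}$$
*with scalars $e_1,e_2=\tilde O(1)$ and $e_3=\gamma U_2/p_2$.*

*Proof.* We have $\Xi=\gamma\,\sigma\cdot(d+\tau g)/(D-\gamma n)$ and $D=np+\tilde O(1)$. In the identity $Dy=Pd+\tau g+\Xi\sigma$, the first term has squared norm $n^2w(1+\tilde O(n^{-1/2}))$. All other inner products among the three terms are $\tilde O(n)$. This gives the scalar estimates, and normalizing the identity gives (2). □

Let $R_\xi$ be the law of a vector with independent entries $m_i+\tau_0Z_i+\xi\sigma_i$, where $m_i$ has law $\chi$ and $Z_i$ is an independent standard normal.

**Lemma 5.** *(a) For every $\xi$ and every Borel set $E$,*
$$\mathbb Q(\text{typical},\ |\Xi-\xi|\le n^{-1/2},\ X\in E)\le e^{\tilde O(\sqrt n)}R_\xi(E).$$
*(b) For any $k=k(n)\ge0$, with high $\mathbb Q$-probability no entry of $v(y)$ lies within $n^{-3}2^{-k}$ of $2^{-k}\mathbb Z$.*

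*Proof.* (a) Given $d$, the map $g'\mapsto X$ is affine, with determinant $\tau^nD/(D-\gamma n)=\tau_0^ne^{\tilde O(\sqrt n)}$. On the stated event, $g'=(X-d-\xi\sigma)/\tau_0+\tilde O(n^{-1/2})$. Compare the Gaussian densities and sum over $d$.

(b) Condition on everything except the coordinate of $g$ along the projection to $H$ of the $i$th basis vector. As this coordinate varies, $y$ moves at speed $O(1/n)$ and $y_i$ increases at rate at least $c/n$. While $\|y\|\le2\delta$, the entry $v(y)_i$ therefore increases at rate at least $cn^{-3/2}$. Its density on the typical event is thus $O(n^{3/2})$, and a union bound gives $O(n^{-1/2})$. □

### 3.2 Large frequencies

Let $L=\log^2n$. Call $x\in\mathbb R^n$ *balanced* if $\|x\|_\infty\le L$ and the numbers $\langle x\rangle$, $\langle x^2\rangle-1$, $\langle\sigma x\rangle$, $\langle\sigma x^2\rangle$ have absolute value at most $L/\sqrt n$. For $\zeta_i=(\mu_i,\theta_i)\in\mathbb T\times\mathbb R$, put $|\zeta_i|=\|\mu_i\|_{\mathbb T}+|\theta_i|$ and
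$$\Theta_{ij}=\mu_i+\mu_j+\theta_ix_j+\theta_jx_i,\qquad\Gamma=\exp\Big(-(1-n^{-0.49})w\sum_{i<j}V_{ij}(1-\cos2\pi\Theta_{ij})\Big).$$
Modulo 1, every $\Theta_{ij}$ is preserved by the *shifts* $(\mu,\theta)\mapsto(\mu+ux,\theta-u\mathbf 1)$ and by the *half turn* $\mu\mapsto\mu+\frac12\mathbf 1$.

Let $T=e^{c_0n}$. Let $\mathcal N$ consist of the points of $\mathbb T^n\times H$ with $\|\theta\|_\infty\le T/2$ that lie outside both the box $\max_i|\zeta_i|\le n^{-0.2}$ and its half turn.

**Proposition 6.** *For every $C_0$ there is $c_0\in(0,\frac12)$ such that, for large $n$,*
$$\int_{\mathcal N}\Gamma\le e^{-n^{0.55}}(2\pi nw)^{-n}$$
*for all balanced $x$ outside a set of Lebesgue measure $C_0^{-n}$.*

The standard Gaussian density is at least $c^n$ on balanced vectors. So we take $x$ standard Gaussian and bound the probability of failure by $2e^{-C_1n}$, for an arbitrary constant $C_1$.

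Randomizing the vector is Tikhomirov's idea [12]. Lemma 7 is a robust form of the least common denominator condition of Rudelson and Vershynin [10]. Lemma 8 follows the scheme of Campos, Jenssen, Michelen and Sahasrabudhe [4], who pass to a rectangular block of lazy variables and split according to its rank.

**Lemma 7.** *There is $\eta_0>0$ such that, outside an event of probability $e^{-C_1n}$, either $\|x\|_\infty>L$ or the following holds.*

**(D)** *For every $\zeta=(\mu,\theta)\in\mathbb T\times[-e^n,e^n]$, all but $n/10^4$ indices $i$ satisfy $\|\mu+\theta x_i\|_{\mathbb T}\ge\eta_0\min(1,|\zeta|)$.*

*Proof.* For $|\zeta|\le1/(4L)$ the condition is homogeneous, so we may assume $|\zeta|\ge1/(4L)$. It then suffices to check it, with $2\eta_0$, on a grid of mesh $1/n$. The grid has $O(n^2e^n)$ points.

Fix a grid point and let $m=\min(1,|\zeta|)$. If $|\theta|\ge\sqrt{\eta_0}\,m$, an index fails with probability at most $C\eta_0m(1+1/|\theta|)\le C\sqrt{\eta_0}$. Otherwise failure forces $|x_i|\ge1/(2\sqrt{\eta_0})$, and the same bound holds. So $n/10^4$ indices fail with probability at most $2^n(C\sqrt{\eta_0})^{n/10^4}$. Take $\eta_0$ small. □

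Taking $\theta$ small and $\mu=-\theta x_j$ in (D) shows that, for each $j$, all but $n/10^4$ indices satisfy $|x_i-x_j|\ge\eta_0$.

Fix a set $I$ of $r=4\lceil n/400\rceil$ indices, and let $J$ be its complement. In the next two lemmas, $x_I$ is fixed, is bounded by $L$, and satisfies (D) within $I$. There are then at most $r/100$ exceptional indices in (D).

Let $\psi(t)=1-c_*(1-\cos2\pi t)$. This is $\mathbb Ee^{2\pi\mathrm it\eta}$ for a symmetric variable $\eta\in\{0,\pm1\}$ of variance $c_*$. For a small constant $c_*>0$,
$$\Gamma\le e^{-c\mathcal E}\prod_{i\in I,\,j\in J}\psi(\Theta_{ij}),\qquad\text{where }\mathcal E=\sum_{i<j}\|\Theta_{ij}\|_{\mathbb T}^2.\tag{3}$$
With $u$ standard normal, define
$$\Upsilon(\zeta_I)=\mathbb E_u\int_{\mathbb T\times[-T,T]}\prod_{i\in I}\psi(\mu+\mu_i+\theta x_i+\theta_iu)\,d\mu\,d\theta.\tag{4}$$

**Lemma 8.** *If $c_0$ is small, the inner integral in (4) is at most $C/n$. For $n/3\le m\le n$, the integral of $\Upsilon^m$ over $(\mathbb T\times[-T,T])^I$ is at most $(C/n)^m$.*

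*Proof.* Let $\eta=(\eta_i)_{i\in I}$ have independent entries as above, and set
$$\omega(\eta)=\int_{\mathbb T\times\mathbb R}e^{-\theta^2/T^2}e^{2\pi\mathrm i\sum\eta_i(\mu+\theta x_i)}\,d\mu\,d\theta=1_{\{\sum\eta_i=0\}}\sqrt\pi\,Te^{-\pi^2T^2(\eta\cdot x_I)^2}\ge0.$$
Condition on any $r/2$ coordinates of $\eta$. By (D), the product of $\psi(\mu+\theta x_i)$ over the others is at most $e^{-cn\min(1,|\zeta|^2)}$ for $|\theta|\le e^n$. Hence the conditional expectation of $\omega$ is at most $C/n$ when $c_0$ is small. Consequently the measure $\nu(E)=n\,\mathbb E(\omega1_E)$ satisfies $\nu(E)\le C\,\mathbb P(E)$ whenever $E$ depends on at most $r/2$ coordinates.

Bound $1_{\{|\theta|\le T\}}$ by $e^{1-\theta^2/T^2}$ and expand the product in (4). This gives the first claim, and also
$$\Upsilon\le\frac en\int e^{-2\pi^2(\eta\cdot\theta_I)^2}\,d\nu(\eta).\tag{5}$$

Next we show that a subspace of codimension $l$ has $\nu$-measure at most $Ce^{-cl}$. Let $\Pi$ project onto its orthogonal complement. Splitting $I$ into four equal parts writes $\eta^T\Pi\eta$ as a sum of 16 quadratic forms, each depending on at most $r/2$ coordinates. Their means sum to $c_*l$. So if $\Pi\eta=0$, one of them deviates from its mean by at least $c_*l/16$. The Hanson–Wright inequality [11] bounds the probability of a deviation $t$ of $\eta^TB\eta$ by
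$$2\exp\big(-c\min(t^2/\|B\|_F^2,\ t/\|B\|)\big).$$
Here $\|B\|\le1$ and $\|B\|_F^2\le l$, which proves the assertion.

Now let $B$ be an $m\times r$ integer matrix whose rows are distributed according to $\nu^{\otimes m}$. By choosing a basis among the rows, we see that rank $r-l$ has measure at most $C^me^{-cl(m-r)}$. At that rank,
$$\int_{[-T,T]^I}e^{-2\pi^2\|B\theta\|^2}d\theta\le(2T)^l,$$
because some minor of order $r-l$ is a nonzero integer and we may integrate over its columns first. By (5),
$$\int\Upsilon^m\le(C/n)^m\sum_{l\ge0}\big(2Te^{-c(m-r)}\big)^l.$$
The sum is bounded when $c_0$ is small. □

Let $\Delta$ be the minimum of $\max_{i\in I'}|\theta_i-\ell(x_i)|$ over affine functions $\ell$ and sets $I'\subset I$ of size $r/2$. Suppose $\|\theta_I\|_\infty\le T$. Then a minimizing $\ell$ is bounded by $2T$ at two points $\eta_0$ apart, so its slope is $O(T)$.

**Lemma 9.** *Suppose $\|\theta_I\|_\infty\le T$ and $\Delta\ge n^{-0.3}$. Let $\mathcal S$ be the set of real $u$ for which some $(\mu,\theta)\in\mathbb T\times[-T,T]$ satisfies*
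$$\sum_{i\in I}\|\mu+\mu_i+\theta x_i+\theta_iu\|_{\mathbb T}^2\le n^{0.2}.$$
*Then $\mathcal S$ has Gaussian measure $\tilde O(n^{-0.1})$.*

*Proof.* Let $\ell,I'$ attain $\Delta$. Put $\theta'_i=\theta_i-\ell(x_i)$ and $h=n^{-0.3}/\Delta\le1$. It suffices to show that $\mathcal S-\mathcal S$ occupies a fraction $\tilde O(n^{-0.1})$ of $[0,h]$, since the same bound then holds for $\mathcal S$ in every interval of length $h$.

Let $u\in(\mathcal S-\mathcal S)\cap[0,h]$. Subtracting two witnesses gives $\zeta=(\mu,\theta)$, with $\theta=O(T)$, such that
$$\|u\theta'_i-\mu-\theta x_i\|_{\mathbb T}=O(n^{-0.4})\tag{6}$$
outside a set $E_u$ of at most $r/100$ indices. On $I'$ we have $|u\theta_i'|\le n^{-0.3}$, so (D) forces $|\zeta|=O(n^{-0.3})$. Lifting $\mu$ to a small real number, we find that (6) holds on $I'\setminus E_u$ with the ordinary absolute value.

Choose a random triple of indices as follows. Take $j$ uniformly in $I'$, and then $j'$ uniformly in $I'$ subject to $|x_j-x_{j'}|\ge\eta_0$. Let $\ell'$ be the affine function interpolating $\theta'$ at $x_j$ and $x_{j'}$. Finally take $i$ uniformly among the indices for which $e=\theta'_i-\ell'(x_i)$ satisfies $|e|\ge\Delta$. By the minimality of $\Delta$, there are more than $r/2$ such indices.

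With probability at least $1/2$ the triple avoids $E_u$. In that case $u\ell'(x_i)=\mu+\theta x_i+\tilde O(n^{-0.4})$, and so $\|ue\|_{\mathbb T}=\tilde O(n^{-0.4})$. On the other hand, every triple has $h|e|\ge n^{-0.3}$. For a fixed triple, the last estimate therefore holds for only a fraction $\tilde O(n^{-0.1})$ of $u\in[0,h]$. The law of the triple does not depend on $u$, and Fubini's theorem completes the proof. □

For vectors $s,t$, put $\ell_{ij}=s_i+t_ix_j$. On any index set,
$$\sum_{i<j}V_{ij}(\ell_{ij}+\ell_{ji})^2=\sum_{i,j}V_{ij}\ell_{ij}^2+\sum_{i,j}V_{ij}\ell_{ij}\ell_{ji}-2\sum_iV_{ii}\ell_{ii}^2.\tag{7}$$

**Lemma 10.** *Let $x$ be balanced, and omit $m\le n^{0.9}$ indices. Regard (7) as a quadratic form in real $(s,t)$ with $\sum t_i=0$. All its eigenvalues are at least $cn$, and all but $O(1)$ of them equal $n(1+\tilde O(n^{-1/2}+m/n))$.*

*Proof.* The first and third terms on the right add up to $n(1+\tilde O(n^{-1/2}+m/n))(\|s\|^2+\|t\|^2)$. The second has bounded rank. For the lower bound, use $V_{ij}\ge1-|\rho|$ on the left and apply (7) with all weights equal to 1. The second term then equals $(\sum s_i)^2+(\sum t_ix_i)^2\ge0$. □

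*Proof of Proposition 6.* Call $j$ *quiet* if $\sum_{i\ne j}\|\Theta_{ij}\|_{\mathbb T}^2\le n^{0.2}$. If $\mathcal E\le nL$, all but $2Ln^{0.8}$ indices are quiet.

We split $\mathcal N$ into three parts. In the first two, invariance under shifts lets us bound the integral by the corresponding one over $(\mathbb T\times[-T,T])^n$. We then take its expectation over $x_J$.

**Case 1: $\mathcal E>nL$.** By (3) and Lemma 8, the expectation is at most $e^{-cnL}$.

**Case 2: $\mathcal E\le nL$ and $\Delta\ge n^{-0.3}$.** Choose $\lfloor|J|/2\rfloor$ quiet indices of $J$, in at most $2^n$ ways. Each has $x_j\in\mathcal S$, so it contributes a factor $\tilde O(n^{-1.1})$ by Lemmas 8 and 9. Apply the second part of Lemma 8 to the other indices of $J$. Since $|J|=0.99n+O(1)$, the expectation is at most $n^{-1.03n}$.

By Markov's inequality, these two parts contribute at most $n^{-1.02n}$, except with probability $O(n^{-0.01n})$.

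**Case 3: $\mathcal E\le nL$ and $\Delta<n^{-0.3}$.** This case is deterministic once $x$ is balanced and satisfies (D). Write $\approx$ for equality up to $\tilde O(n^{-0.3})$, taken modulo 1 for elements of $\mathbb T$. All slopes below are $\tilde O(T)$, so (D) applies to them.

After a shift, $\theta_i\approx tx_i$ on $I'$ for some $t$. For quiet $j,j'$ and all but $o(n)$ indices $i\in I'$,
$$0\approx\Theta_{ij}-\Theta_{ij'}\approx\mu_j-\mu_{j'}+(\theta_j+tx_j-\theta_{j'}-tx_{j'})x_i .$$
By (D) there are $\mu_0,\theta_0$ with $\mu_j\approx\mu_0$ and $\theta_j\approx\theta_0-tx_j$ for every quiet $j$. For quiet $j,j'$ this gives
$$\Theta_{jj'}\approx(2\mu_0+\theta_0x_j)+(\theta_0-2tx_j)x_{j'} .$$
Applying (D) in the index $j'$ shows that both brackets are $\approx0$. Using two quiet indices whose $x$-values are $\eta_0$ apart, we get $t\approx0$, $\theta_0\approx0$ and $2\mu_0\approx0$. After a possible half turn, $\zeta_j\approx0$ for every quiet $j$.

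Let $K=\{j:|\zeta_j|>n^{-1/4}\}$ and $m=|K|\le2Ln^{0.8}$. Shift by $\tilde O(n^{-0.3})$ so that $\sum_{j\notin K}\theta_j=0$. Passing from $H$ to this hyperplane has Jacobian $1+o(1)$. Now:

- $|\zeta_j|\le2n^{-1/4}$ outside $K$, and $|\zeta_j|\le n^{-0.29}$ for at least $0.9n$ indices.
- $|\zeta_j|\ge n^{-1/4}/2$ on $K$.
- Some $j\in K$ has $|\zeta_j|\ge n^{-0.21}$. Otherwise, shifting back to $H$ would put the point in an excluded box.

For $j\in K$, the first two facts and (D) give $\sum_{i\notin K}\|\Theta_{ij}\|_{\mathbb T}^2\ge cn\min(1,|\zeta_j|^2)$. If $c_0$ is small, integration over $\zeta_j$ therefore contributes at most $e^{-c\sqrt n}$. For the index in the third fact it contributes at most $e^{-cn^{0.58}}$.

For pairs outside $K$, we have $1-\cos2\pi\Theta_{ij}\ge(1-\tilde O(n^{-1/2}))2\pi^2\Theta_{ij}^2$. By Lemma 10, the remaining Gaussian integral is at most $(2\pi nw)^{-n}e^{O(n^{0.51})+\tilde O(m)}$. There are at most $2mn^m$ choices of $K$, the special index and the half turn. Summing over $m\ge1$ gives $e^{-cn^{0.58}}(2\pi nw)^{-n}$. □

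### 3.3 A local limit theorem

For a graph with degrees $d$, define $\Phi_A:H\to H$ by
$$\Phi_A(y)=My-Pd+(\langle dy\rangle-\tau_0)y-\sqrt w\,PWy .$$
The mean of the equation $A(\mathbf 1+y)=\lambda(\mathbf 1+y)$ gives $\lambda=\langle d\rangle+\langle dy\rangle$. Its projection to $H$ then reads $\Phi_A(y)=0$.

Let $\varepsilon=e^{-c_1n}$, where $0<c_1\le c_0/2$ is a small constant. Let $\varphi_\varepsilon$ be the density of $\varepsilon N$, with $N$ standard Gaussian in $H$, and put
$$f(d,y)=\mathbb E\big(1_{\{A\mathbf 1=d\}}\,\varphi_\varepsilon(\Phi_A(y))\big).$$

**Proposition 11.** *In $\mathbb Q$-probability, $(\det M)f/f_Q-e^{\delta^2/2}F(U)\to0$.*

*Proof.* We use a saddle point integral, in the manner of McKay and Wormald [6]. By tightness we may assume that $(d,y)$ is typical and $\|U\|\le C$.

**The integral.** Let $\tau_y=\sqrt w\|y\|$, and define $b\in H$ by $\Phi_A(y)=\tau_y(b-PWz/\sqrt n)$. Lemma 4 gives $b=(\tau/\tau_y)g+\tilde O(1/n)z$ and $\tau/\tau_y=1+\tilde O(1/n)$. Since $\|g\|^2-n$ and $g\cdot z$ are $\tilde O(\sqrt n)$,
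$$\tau_y^{1-n}e^{-\|b\|^2/2}=(1+o(1))\,\tau^{1-n}e^{-\|g\|^2/2}.$$
Also
$$f_Q=(2+o(1))(2\pi nw)^{-n/2}(2\pi\tau^2)^{-(n-1)/2}e^{-(\|a\|^2+\|g\|^2)/2}\det M .$$

Let $(\alpha,\beta)=2\pi\sqrt{nw}\,(\mu,\theta)$, with $(\mu,\theta)\in\mathbb T^n\times H$. Put
$$s=a+\mathrm i\alpha,\qquad t=b+\mathrm i\beta,\qquad S_{ij}=\frac{s_i+s_j+t_iz_j+t_jz_i}{\sqrt n}.$$
Dot products are bilinear. Fourier inversion of the indicator and of $\varphi_\varepsilon$ gives $(\det M)f/f_Q=(\frac12+o(1))\mathcal I$, where
$$\mathcal I=\frac{e^{(\|a\|^2+\|b\|^2)/2}}{(2\pi)^{n-1/2}}\iint e^{-s\cdot a-t\cdot b+\varepsilon^2t\cdot t/2\tau_y^2}\prod_{i<j}\mathbb Ee^{S_{ij}W_{ij}}\,d\alpha\,d\beta .$$
The integrand is invariant under the half turn, because $\sum d_i$ is even.

Let $\mathcal R$ be the region $\|\alpha\|_\infty,\|\beta\|_\infty\le n^{0.31}$. Let $\Lambda_{ij}$ be the cumulant generating function of $W_{ij}$. On $\mathcal R$ define
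$$\Psi=\sum_{i<j}\Lambda_{ij}(S_{ij})-\tfrac12(s\cdot s+t\cdot t).$$
The contribution of $\mathcal R$ to $\mathcal I$ is $\mathbb E\big(1_{\mathcal R}e^{\Psi}(1+O(e^{-cn}))\big)$, where $\alpha,\beta$ are now independent standard Gaussians in $\mathbb R^n$ and $H$.

By (7), the quadratic terms of $\Psi$ are
$$\begin{aligned}&\tfrac12\big([s]^2+[tz]^2\big)+\tfrac\rho2\big([\sigma s]^2+2[\sigma sz][\sigma t]+[\sigma tz]^2\big)\\&\quad+\rho[\sigma st][\sigma z]+\tfrac\rho2[\sigma t^2][\sigma z^2]-(1+\rho)\langle(s+tz)^2\rangle.\end{aligned}\tag{8}$$
If $s,t=\tilde O(1)$, the cubic terms with coefficient $\kappa$ are, up to $\tilde O(n^{-1/2})$,
$$\begin{aligned}\kappa\sqrt n\Big(&\tfrac16\langle s^3\rangle+\tfrac12\langle st^2\rangle+\langle st\rangle\langle sz\rangle+\tfrac16\langle t^3\rangle\langle z^3\rangle+\tfrac12\langle s^2\rangle\langle s\rangle\\&+\langle stz\rangle\langle tz\rangle+\tfrac12\langle t^2\rangle\langle sz^2\rangle+\tfrac12\langle t^2z\rangle\langle tz^2\rangle\Big).\end{aligned}\tag{9}$$
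Those with coefficient $\kappa'$ are $\sqrt n$ times products of two means, each containing $\sigma$. The quartic terms are products of two means, and the higher terms total $\tilde O(n^{-1/2})$.

A product of means of odd total degree in $a,b,z$ is $\tilde O(n^{-1/2})$. Hence the value $\Psi_0$ of $\Psi$ at $\alpha=\beta=0$ is $\tilde O(1)$.

**Outside $\mathcal R$ and its half turn.** After tilting by $\operatorname{Re}S_{ij}$, the variable $A_{ij}$ is Bernoulli with variance $w_{ij}=wV_{ij}+\tilde O(n^{-1/2})$. Its characteristic function at $u$ has modulus at most $e^{-w_{ij}(1-\cos u)}$. So in the variables $(\mu,\theta)$, the integrand of $\mathcal I$, with its prefactor, has modulus at most
$$(2\pi nw)^ne^{\Psi_0}e^{-c\varepsilon^2\|\theta\|^2}\Gamma,$$
where $\Gamma$ is formed with $z$. The range $\|\theta\|_\infty>T/4$ is negligible.

Put $x=(X-(np-p_1)\mathbf 1)/\sqrt{nw}$. This vector is balanced, and by Lemma 5(a) its density on the typical event is at most $C^n$. Proposition 6, with $C_0=2C$, therefore applies to it with high $\mathbb Q$-probability.

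We have $z=(x-\langle x\rangle\mathbf 1)/\varsigma$ with $\varsigma=1+\tilde O(n^{-1/2})$. The substitution $(\mu,\theta)\mapsto(\mu-\langle x\rangle\theta/\varsigma,\theta/\varsigma)$ replaces $z$ by $x$ in $\Gamma$. It has Jacobian $e^{\tilde O(\sqrt n)}$ and maps the remaining range into $\mathcal N$. Thus that range contributes $o(1)$.

**A moment bound on $\mathcal R$.** Taylor's formula gives
$$\operatorname{Re}\Psi\le\Psi_0-\tfrac12\big(\mathcal Q-\|\alpha\|^2-\|\beta\|^2\big)+\tilde O(1/n)\sum_i(\alpha_i^4+\beta_i^4),$$
where $\mathcal Q=\sum_{i<j}\Lambda_{ij}''(\operatorname{Re}S_{ij})(\operatorname{Im}S_{ij})^2$. By Lemma 10, the eigenvalues of $\mathcal Q$ are at least $c$, and all but $O(1)$ of them are $1+\tilde O(n^{-1/2})$. By the remark on odd degrees, its trace is
$$\frac1n\sum_{i<j}\big(V_{ij}+(\kappa+\kappa'\sigma_i\sigma_j)\operatorname{Re}S_{ij}\big)(2+z_i^2+z_j^2)+\tilde O(1)=2n+\tilde O(1).$$
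So the exponential of the quadratic term has a moment of order $1+c$ of size $e^{\tilde O(1)}$.

On $\mathcal R$, every fixed moment of the exponential of the quartic term is also $e^{\tilde O(1)}$. Indeed, with independent coordinates each contributes $1+\tilde O(1/n)$. We reduce to this case, at a constant cost, by adding an independent normal multiple of $\mathbf 1/\sqrt n$ to $\beta$. Hölder's inequality now gives $\mathbb E1_{\mathcal R}|e^\Psi|^{1+c}\le e^{\tilde O(1)}$.

We may therefore discard any event of probability $\exp(-\log^Cn)$, for a large enough $C$. By the tail bound for Gaussian polynomials of bounded degree, we may assume that $\alpha,\beta=\tilde O(1)$. We may also assume that all the empirical means above are within $\tilde O(n^{-1/2})$ of their expectations, computed with $z=a$, $b=g$ and independent $\sigma,a,g,\alpha,\beta$.

**The main term.** In that computation, $s$ and $t$ are independent and rotationally invariant in $\mathbb C$. A monomial in $\sigma,s,t,z$ therefore has expectation zero if it contains $t$, or if its degree in $s$ exceeds its degree in $z$. The same holds if it is odd in $\sigma$, or has odd total degree in $s,z$. Also $\mathbb Esz=\mathbb Etg=1$.

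It follows that the quartic terms, the $\kappa'$ terms, the last term of (8) and the last five terms of (9) are $o(1)$. By (2), up to $\tilde O(n^{-1/2})$, we have $[tz]=[ta]+\delta$ and $[\sigma z]=pU_2/p_2$. In the other brackets we may replace $z$ by $a$, and everywhere we may replace $b$ by $g$. Thus $\Psi=\delta^2/2+\Psi'+o(1)$, where
$$\begin{aligned}\Psi'={}&\tfrac12[s]^2+\tfrac\rho2[\sigma s]^2+\tfrac\kappa6[s^3]+\tfrac\kappa2[st^2]+\Big(\tfrac12[ta]^2+\delta[ta]+\kappa[st]\Big)\\&+\Big(\tfrac\rho2[\sigma ta]^2+\tfrac{\rho pU_2}{p_2}[\sigma st]\Big)+\tfrac\rho2U_4[\sigma t^2]+\rho[\sigma sa][\sigma t].\end{aligned}\tag{10}$$

The real part of $\Psi'$ is the sum of three terms. The first is a bounded constant. The second is a centered quadratic form of operator norm $o(1)$ and Frobenius norm $O(1)$. The third is
$$-\tfrac12\big([\alpha]^2+[a\beta]^2\big)-\tfrac\rho2\big([\sigma\alpha]^2+[\sigma a\beta]^2+2[\sigma a\alpha][\sigma\beta]\big).$$
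The six linear forms here are asymptotically orthonormal, and $|\rho|<1$. Hence $\mathbb E|e^{\Psi'}|^{1+c}=O(1)$. We may therefore remove the restrictions on $\alpha,\beta$ and evaluate $\mathbb Ee^{\Psi'}$ by Lyapunov's central limit theorem.

Expand the brackets in products of Hermite polynomials $h_j$, using
$$s^3=h_3(a)+3\mathrm ih_2(a)\alpha-3ah_2(\alpha)-\mathrm ih_3(\alpha),\qquad t^2=h_2(g)+2\mathrm ig\beta-h_2(\beta).$$
Distinct products involving $\alpha$ or $\beta$ give asymptotically independent normal variables. The restriction $\beta\in H$ changes each of those that occur by $o(1)$. The eight summands of (10) involve disjoint sets of products, so their expectations multiply. We use the identity
$$\mathbb E\exp\Big(m(u+\mathrm iZ)+\tfrac e2(u+\mathrm iZ)^2\Big)=\frac{dN(m,1+e)}{dN(0,1)}(u)\qquad(e>-1),\tag{11}$$
where $Z$ is standard normal.

- The first two summands give the factors of $F$ belonging to $U_1$ and $U_2$, by (11).
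- The random parts of $[s^3]$, $[st^2]$ and $[\sigma t^2]$ have limiting expected squares $-6$, $-2$ and $-2$. They give $e^{\kappa U_3/6-\kappa^2/12}$, $e^{\kappa U_5/2-\kappa^2/4}$ and $e^{\rho U_4U_8/2-\rho^2U_4^2/4}$. These are the factors belonging to $U_3$, $U_5$ and $U_8$.
- We have $[st]=[ta]+\mathrm i[\alpha t]$. The limit of $[\alpha t]$ is rotationally invariant and independent of $[ta]$, so it drops out. The same holds with $\sigma$ inserted. By (11), the two summands in parentheses give the factors belonging to $U_6$ and $U_7$.
- In the last summand, averaging over $[\sigma a\alpha]$ gives $\exp(\rho U_4[\sigma t]-\rho^2[\sigma t]^2/2)$. Then (11) gives the factor belonging to $U_9$.

Hence $\mathbb Ee^{\Psi'}=F(U)+o(1)$. Adding the half turn, we obtain $\mathcal I=2e^{\delta^2/2}F(U)+o(1)$. □

### 3.4 Proof of Theorem 3

A net argument and Hoeffding's inequality give $\mathbb P(\|W\|>u)\le2\cdot9^ne^{-cu^2}$. Call $A$ *tame* if $\|W\|\le C\sqrt n$ and $|\|W\|_F^2-n^2|\le n^{3/2}$. This holds with high probability. Since $\mathbb EA$ has a spectral gap of order $n$, a tame $A$ has $v_1=v(y^\circ)$ with $\|y^\circ\|=O(1)$, by the Davis–Kahan theorem.

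The derivative of $\Phi_A$ is $M(\mathrm{Id}+B)$, where
$$B=M^{-1}\big((\langle dy\rangle-\tau_0)\mathrm{Id}+y(Pd)^T/n-\sqrt w\,PWP\big).$$
Suppose that $A$ is tame, or that $d$ belongs to a typical pair and $\|W\|\le c_2n$ for a small constant $c_2$. Then $\|B\|\le\frac12$ on the ball $\|y\|\le\log n$, so $\Phi_A$ is injective there.

For tame $A$, let $Y$ be the solution of $\Phi_A(Y)=\varepsilon N$ in this ball, with $N$ independent of $A$. By the contraction principle, with high probability $Y$ exists and $\|Y-y^\circ\|\le\varepsilon$. A change of variables, as in the Kac–Rice formula, gives
$$f_Y(d,y)=\det M\cdot\mathbb E\big(1_{\{A\mathbf 1=d,\ A\text{ tame}\}}\det(\mathrm{Id}+B)\,\varphi_\varepsilon(\Phi_A(y))\big).$$

At a typical pair, $\|B\|_F=O(1)$. Also $\operatorname{tr}B=O(\|W\|/n)+o(1)$, because $\operatorname{tr}W=0$. So $\det(\mathrm{Id}+B)\ge c$ whenever $\|W\|\le c_2n$. For tame $A$ we further have $\|B\|=o(1)$ and $\operatorname{tr}B^2=\delta^2+o(1)$, so the determinant is $e^{-\delta^2/2}+o(1)$.

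We now compare $f_Y$ with $e^{-\delta^2/2}(\det M)f$ in $L^1$ over the typical pairs.

- Tame graphs contribute $o(1)$ to the difference.
- Other graphs with $\|W\|\le c_2n$ contribute $O(\mathbb P(A\text{ is not tame}))$, by the same change of variables.
- The remaining graphs contribute at most $e^{-cn^2}\varepsilon^{-n}e^{O(n\log n)}$, which is $o(1)$ when $c_1$ is small.

Proposition 11 therefore gives $f_Y/f_Q-F(U)\to0$ in $\mathbb Q$-probability.

The variables $f_Y/f_Q$ are nonnegative, have mean at most 1, and converge in law to a variable of mean exactly 1. So their means tend to 1 and they are uniformly integrable. This proves parts 1 and 2. Part 3 follows from part 2, Lemma 5(b) and $\|Y-y^\circ\|\le\varepsilon$, with $c<c_1$. □

### 3.5 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* Here $\rho=0$, $D=\langle d\rangle+1$, $\kappa=(q-p)/\sqrt{pq}$ and $\delta+\kappa=(2-3p)/\sqrt{pq}$. The density $F$ factors as $F_1(U_1,U_3)F_2(U_5,U_6)$, and $F_1$ depends only on $d$.

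Restrict $d$ to satisfy its own conditions for typicality and $|U_1|,|U_3|\le C$. On this set $F$ is uniformly integrable, so Theorem 3 gives $f_Y=F_1F_2f_Q+o(1)$ in $L^1$. Hence, on average over these $d$, the conditional density of $g$ relative to the standard Gaussian law is $F_2+o(1)$ in $L^1$. For large $C$ the excluded $d$ have arbitrarily small probability. It remains to show that $X^*$ yields the same conditional density.

We have $X^*/\|X^*\|=v(PX^*/\langle X^*\rangle)$. The corresponding value of $g$ is
$$g^*=\frac D{\tau\langle X^*\rangle}P(\tau_iZ_i)_i+\frac{D-\langle X^*\rangle}{\tau\langle X^*\rangle}Pd .$$
Write $\langle X^*\rangle=\langle d\rangle+3p-1+\sqrt{pq}\,Z_0'$. The variable $Z_0'$ is $Z_0$ plus a function of $d,Z_1,\dots,Z_n$ that tends to zero in probability. At a cost $o(1)$ in total variation, we may take it to be an independent standard normal.

Put $m=\delta+\kappa-Z'_0$. Given $d$ and $m$, the vector $g^*$ is the projection of a vector of independent normals, with means $(m+o(1))a_i/\sqrt n$ and variances $1+\kappa a_i/\sqrt n+\tilde O(1/n)$. Expanding their densities shows that the density of $g^*$ relative to the standard Gaussian law is
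$$\exp\big(\kappa U_5/2-\kappa^2/4+mU_6-m^2/2\big)+o(1)$$
in $L^1$. Its average over $m\sim N(\delta+\kappa,1)$ is $F_2+o(1)$. Part 3 of Theorem 3 completes the proof. □

*Proof of Corollary 2.* Under $\mathbb Q$, the Chernoff bound shows that with high probability each integer $m$ occurs $n\chi(m)+\tilde O(n^{1/4})$ times among the degrees. By Theorem 3 the same holds for $G$. So for each fixed $l$, the number of ordered pairs with $d_i-d_j=l$ is $(1+o(1))n^{3/2}/(2\sqrt{\pi pq})$. It is $O(n^{3/2})$ uniformly in $l$.

Condition on such a $d$, and let $\varphi$ be the density of $N(0,2q^2)$. The expected number of pairs $i<j$ with $|X_i^*-X_j^*|\le un^{-3/2}$ tends to
$$\frac u{2\sqrt{\pi pq}}\sum_l\varphi(l)=\frac u{2\sqrt{\pi pq}}\sum_me^{-4\pi^2q^2m^2},$$
by Poisson summation. Events for disjoint pairs are independent. Over pairs sharing one vertex, both the joint probabilities and the products of probabilities sum to $O(1/n)$. By the Chen–Stein bound [2], the count is asymptotically Poisson. Since $\|X^*\|=(1+o(1))pn^{3/2}$, take $u=px$ and apply Theorem 1. □

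## 4 Tightness

The number of digits in Theorem 1 is optimal up to a constant factor.

**Proposition 12.** *For $k\ge n$, the total variation distance in Theorem 1 tends to $1$.*

*Proof.* The vector $\lfloor v_1\rfloor_k$ takes at most $2^{n^2/2}$ values. With high probability $\|X^*\|\le n^2$, and the density of $X^*$ given $d$ is at most $C^n$. The vectors of norm at most $n^2$ whose normalization has a given rounding lie in a cylinder of length $2n^2$ and radius $n^{5/2}2^{-k}$. So $X^*$ produces a possible value of $\lfloor v_1\rfloor_k$ with probability at most $o(1)+2^{n^2/2-k(n-1)}e^{O(n\log n)}=o(1)$. □

## 5 Application to clustering

We now show that the following algorithm extracts from $v_1$ as much of a planted partition as its first $cn$ digits allow.

---

**Algorithm 1** Phase$(v,n,p)$

1. Set $\omega_j=\exp(2\pi\mathrm i\,pn^{3/2}v_j)$ for every vertex $j$.
2. Set $\omega=\sum_j\omega_j$.
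3. Return $\hat\sigma_j=1$ if $\operatorname{Im}(\omega_j\bar\omega)\ge0$, and $\hat\sigma_j=-1$ otherwise.

---

### 5.1 Model

We use the model of Section 3 with $p_1\ne p_2$. The vector $\sigma$ is a uniformly random division of the vertices into equal clusters $T_1,T_2$. The *overlap* of an estimate $\hat\sigma\in\{\pm1\}^n$ is $|\langle\sigma\hat\sigma\rangle|$. Up to exchanging the labels, a fraction $(1+\text{overlap})/2$ of the vertices is classified correctly.

Let $e(T_j)$ be the number of edges inside $T_j$. Then
$$\Xi_0=\frac{p_1-p_2}{p_2}\cdot\frac{e(T_1)-e(T_2)}n,$$
which converges in law to $N(0,\gamma^2p_1(1-p_1)/p_2^2)$. Define
$$\Omega(\xi)=\big|\mathbb E\operatorname{sgn}\sin2\pi(\xi+\tau_0Z)\big|=\frac4\pi\Big|\sum_{m=1,3,5,\dots}\frac{e^{-2\pi^2m^2\tau_0^2}}m\sin2\pi m\xi\Big|.$$
As the proof shows, $\Omega(\xi)>0$ unless $2\xi$ is an integer. So the limit law of $\Omega(\Xi_0)$ has no mass at zero.

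**Theorem 13.** *There is $c>0$ such that the following hold, with errors tending to zero in probability.*

1. *If $k-\frac32\log_2n\to\infty$, then Algorithm 1 applied to $\lfloor v_1\rfloor_k$, or to $v_1$ itself, has overlap $\Omega(\Xi_0)+o(1)$.*
2. *If $k\le cn$, then every estimate computed from $\lfloor v_1\rfloor_k$ has overlap at most $\Omega(\Xi_0)+o(1)$.*
3. *If $k-\frac32\log_2n\to-\infty$, then every estimate computed from $\lfloor v_1\rfloor_k$ has overlap $o(1)$.*

The estimates in parts 2 and 3 may use $p_1,p_2$ and unlimited computation. For $p_1=0.9$ and $p_2=0.1$ we have $\tau_0=0.18$, and the limiting mean overlap is about $0.43$. We do not know whether the exact vector $v_1$ determines the clusters.

### 5.2 Related work

Spectral algorithms for planted partitions, such as McSherry's [8], rely on eigenvectors of $\mathbb EA$ that distinguish the clusters. Mitra [9] showed, under a strong separation condition, that the signs of the second eigenvector give exact recovery. Abbe, Fan, Wang and Zhong [1] extended this to the optimal threshold. With access to the graph, our model is therefore easy to cluster. Theorem 13 concerns how much $v_1$ alone discloses, as when only eigenvector centralities are released.

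The expansion of Xie and Zhang [13] contains terms corresponding to $\Xi\sigma$ and $\tau g$ in (1). They show that the second-order term smooths the lattice enough for an Edgeworth expansion to hold. Algorithm 1 uses the periodicity that survives this smoothing. The upper bounds in Theorem 13 require the joint law of all the entries, which an expansion with a polynomially small remainder does not supply.

### 5.3 Proof

By Theorem 3 it suffices to work under $\mathbb Q$, with $v(y)$ in place of $v_1$. For part 1 we allow any input within $o(n^{-3/2})$ of $v(y)$ entrywise.

By tightness we may assume $|\Xi|\le C$. The function $\Omega$ is Lipschitz, and $\Xi-\Xi_0=o(1)$. Apply Lemma 5(a) on a grid of $O(\sqrt n)$ values of $\xi$. It is then enough to show, for each fixed error tolerance, that failure has $R_\xi$-probability $e^{-cn}$, uniformly for $|\xi|\le C$. We may also take the $\sigma_i$ independent, since they sum to zero with probability at least $c/\sqrt n$. The pairs $(\sigma_i,X_i)$ are now independent and identically distributed.

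*Proof of part 1.* By (1) and Lemma 4, the input satisfies $pn^{3/2}v_j=u_0+X_j+o(1)$, where $u_0$ does not depend on $j$. The algorithm is unaffected by $u_0$. Under $R_\xi$, we have $X_j\equiv\xi\sigma_j+\tau_0Z_j$ modulo 1.

For any fixed $\eta>0$, Hoeffding's inequality gives the following, except with exponentially small probability.

- The mean $\langle e^{2\pi\mathrm iX}\rangle$ is within $\eta^2$ of the real number $e^{-2\pi^2\tau_0^2}\cos2\pi\xi$.
- Only $O(\eta n)$ indices have $|\sin2\pi X_j|\le\eta$.
- The vector $\operatorname{sgn}\sin2\pi X$ has overlap within $\eta$ of $\Omega(\xi)$.

The limit law of $\Xi$ has no atoms, so at an arbitrarily small cost in probability we may assume that $\cos2\pi\xi$ is bounded away from zero. For small $\eta$, the output then agrees with $\pm\operatorname{sgn}\sin2\pi X$ at all but $O(\eta n)$ indices. □

*Proof of part 2.* Let $f_\pm$ be the density of $X_i$ given $\sigma_i=\pm1$. Let $\vartheta$ be the 1-periodic density of $\tau_0Z$ modulo 1. Since $\chi$ varies on the scale $\sqrt n$,
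$$\mathbb E\big|\mathbb E(\sigma_i\mid X_i)\big|=\frac12\int|f_+-f_-|=\frac12\int_0^1|\vartheta(u-\xi)-\vartheta(u+\xi)|\,du+o(1).\tag{12}$$
By Jacobi's triple product, $\vartheta(u)$ is a strictly increasing function of $\cos2\pi u$. So the last difference has the sign of $\sin2\pi u\,\sin2\pi\xi$. The main term of (12) therefore equals $\Omega(\xi)$, and it is positive unless $2\xi\in\mathbb Z$.

Given $X$, the $\sigma_i$ are independent. Apply Hoeffding's inequality first to $\sum_i|\mathbb E(\sigma_i\mid X_i)|$, and then conditionally to $\sum_i\sigma_i\hat\sigma_i$. It shows that any fixed function $\hat\sigma$ of $X$ has overlap above $\Omega(\xi)+\eta$ with probability $e^{-cn}$. Finally, $y=PX/D$, and $D$ takes only polynomially many values on typical pairs. A union bound over these values finishes the proof. □

*Proof of part 3.* Write $v(y)=u_1X+u_2\mathbf 1$, where $u_1=(1+o(1))/(pn^{3/2})$ and $|u_2|\le1$. Round $u_1,u_2$ to multiples of $n^{-10}$. By Lemma 5(b), with high probability this leaves $\lfloor v(y)\rfloor_k$ unchanged. There are polynomially many rounded pairs, so we may fix one.

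The observation now records only which interval of a fixed partition contains each $X_i$. The intervals have length $h=2^{-k}/u_1\to\infty$. Changing $\sigma_i$ moves $X_i$ by $2|\xi|$, and so changes its interval with probability $O(1/h+n^{-1/2})$. The quantity corresponding to (12) is therefore $o(1)$, and the argument of part 2 applies. □
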